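# Spurious Groups and Breaks in Bicluster Analysis of Panel Data via M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Doubly fused M-estimation fits a coefficient vector to every cell of an $N\times T$ panel and applies concave penalties, with tuning parameters $\lambda$ and $\gamma$, across individuals and across periods. This paper asks whether a global minimizer can report large groups or breaks that are absent from the distribution of the data. For independent observations and convex losses, we prove a finite-sample bound on such spurious structure. It needs no moment or separation condition, but it requires the kernels of the penalties to be positive definite. For MCP, and for SCAD with concavity parameter $a\ge3.6$, this holds exactly when there are at most three regression coefficients. In that case, under mild growth conditions on $N$ and $T$, spurious structure vanishes whenever $T^{1/4}N^{-1/2}\ll\lambda/\gamma\ll T^{1/2}N^{-1/4}$. Neither end of this window can be relaxed in general. Positive definiteness cannot be dropped either. For every kernel that lacks it, we construct a homogeneous panel with conditionally symmetric errors on which balanced but weak penalties make every global minimizer report two large groups, with probability tending to one. With four or more coefficients, bounded covariates, $L_2$ or Huber loss, $N\asymp T$ and $\lambda\asymp\gamma$, this failure can occur when $a$ is a large multiple of $N$ and cannot occur when $a=o(N)$.

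**Keywords:** heterogeneous panel data; block structure; M-estimation; fused penalty; global minimizer; positive definite kernel

**MSC:** 62J07; 62H30

## 1. Introduction

Panel data models with heterogeneous coefficients are used to discover which individuals behave alike and when their behavior changes. The fitted groups and breaks are then given a substantive interpretation. It is therefore important to know whether an estimator can produce them from data that contain neither.

Heterogeneity was first treated in one dimension at a time. Su et al. [1] identify latent groups by penalization, Ma and Huang [2] introduce concave pairwise fusion for subgroup analysis, and Qian and Su [3] estimate common breaks. Okui and Wang [4] and Lumsdaine et al. [5] combine groups with breaks. Wang et al. [6] allow a general block structure, which they estimate by least squares with one concave fused penalty in each dimension. Cui and Li [7] extend this objective to M-estimation, and their ablation experiment shows that removing either penalty greatly increases the estimation error.

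However, the theory in [6,7] has two limitations. First, it concerns one local minimizer, the oracle estimator, under a separation condition. It does not describe the minimum of the objective. Second, it constrains the sizes of the two tuning parameters but does not explain how they interact. Cluster recovery guarantees for other nonconvex fusion objectives, due to Stokell et al. [8] and Behdin et al. [9], also assume separation. Radchenko and Mukherjee [10] and Dunlap and Mourrat [11] do without separation, but they treat convex penalties on a single sample.

In this paper, we ask whether the doubly fused estimator can invent groups or breaks. Each cell has only one observation, so scattered misclassified cells are to be expected at a fixed noise level. The question is whether these errors can line up into a large pattern. Exchangeability does not settle this, because a nonconvex objective can have minimizers that break the symmetry of the data.

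The answer depends on two things. One is the balance of the penalties. The temporal penalty acting alone can create groups, and the individual penalty prevents this once its relative strength is of larger order than $T^{-1/2}$. The other is positive definiteness of the penalty kernel, which for MCP fails from four coefficients onward. Theorem 1 gives a distribution-free bound for independent observations and positive definite kernels. Theorem 2 covers other kernels, for standard losses and bounded covariates, at the price of an extra term. Theorems 3 and 4 show that neither the balance condition nor positive definiteness can be removed. To our knowledge, these are the first results on global minimizers of this objective that require no separation.

Several ideas come from elsewhere. We linearize the penalties by completing a square, as in mean-field theory [12], and we reweight equivalent individuals in the manner of Zykov symmetrization [13]. Theorem 3 uses the Imry–Ma comparison between a coupling and a random fluctuation [14]. Related symmetry-breaking questions have been studied for random graphs [15] and interaction energies [16]. For the latter, a nonnegative Fourier transform is used to obtain convexity. Here it makes the penalty concave in the empirical distribution of the coefficients, and minimizers need not be unique.

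## 2. Materials and Methods

### 2.1. Model Setting

We consider the model of [7],
$$y_{it}=z_{it}^\top\beta^0_{it}+\epsilon_{it},\qquad i=1,\dots,N;\ t=1,\dots,T,$$
where $z_{it}=(1,x_{it}^\top)^\top\in\mathbb R^P$ and the covariates may be random. We refer to the cells of one individual as a row.

Individuals $i$ and $j$ are *equivalent* if $(z_{it},y_{it})$ and $(z_{jt},y_{jt})$ have the same distribution for every $t$. Equivalent periods are defined in the same way. If the pairs $(x_{it},\epsilon_{it})$ are identically distributed, individuals with the same coefficient path are equivalent. We place no restriction on the number, shape or separation of the true blocks.

### 2.2. The Estimator and Its Spurious Structure

The objective function is
$$Q(\beta)=\sum_{i,t}\rho(y_{it}-z_{it}^\top\beta_{it})+\sum_t\sum_{i<j}P_\lambda(\|\beta_{it}-\beta_{jt}\|)+\sum_i\sum_{t<s}P_\gamma(\|\beta_{it}-\beta_{is}\|),$$
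and $\hat\beta$ denotes any global minimizer. The penalties are bounded. We define their *kernels* and *strengths* by
$$k_\lambda(b)=1-\frac{P_\lambda(\|b\|)}{P_\lambda(\infty)},\quad k_\gamma(b)=1-\frac{P_\gamma(\|b\|)}{P_\gamma(\infty)},\quad A=\frac{NP_\lambda(\infty)}2,\quad B=\frac{TP_\gamma(\infty)}2.$$
A kernel equals one for fused coefficients and zero for coefficients that the penalty treats as unrelated.

Let $\mathcal W$ be the set of vectors $w\in[-1,1]^N$ that sum to zero over every class of equivalent individuals. We measure spurious groups by
$$\Delta_{\rm ind}(\beta)=\max_{w\in\mathcal W}\ \frac1T\sum_{t=1}^T\Big|\frac1{N^2}\sum_{i,j}w_iw_j\,k_\lambda(\beta_{it}-\beta_{jt})\Big|.$$
For a positive definite kernel, each term is a squared kernel two-sample distance [17]. The maximum allows the two samples to be chosen after seeing the fit. Exchanging individuals and periods, and using $k_\gamma$, gives the measure $\Delta_{\rm time}$ of spurious breaks.

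To interpret this quantity, suppose that $P_\lambda$ is concave and is constant beyond $r_\lambda$. Let $S$ and $S'$ be disjoint sets of $n$ individuals each, all equivalent. Suppose that in each of $T'$ periods the fit is constant on $S$ and on $S'$, with values at distance at least $d$. Then $w=1_S-1_{S'}$ gives
$$\Delta_{\rm ind}(\beta)\ge 2\Big(\frac nN\Big)^2\frac{T'}T\min\{1,d/r_\lambda\}.$$
Thus $\Delta_{\rm ind}\to0$ excludes every false split that occupies a fixed fraction of the panel and is visible at the resolution of the penalty.

### 2.3. Penalty Kernels

A kernel $k$ is *positive definite* if $\sum_{j,l}c_jc_lk(b_j-b_l)\ge0$ for all finite families of points $b_j\in\mathbb R^P$ and real numbers $c_j$. For MCP [18] and SCAD [19], respectively,
$$k_\lambda(b)=\Big(1-\frac{\|b\|}{a\lambda}\Big)_+^2,\qquad k_\lambda(b)=\frac{(a\lambda-\|b\|)_+^2-(\lambda-\|b\|)_+^2}{(a^2-1)\lambda^2}.$$
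The corresponding values of $P_\lambda(\infty)$ are $a\lambda^2/2$ and $(a+1)\lambda^2/2$. If both penalties belong to the same family and share $a$, then
$$A/B=N\lambda^2/(T\gamma^2).\tag{1}$$

**Proposition 1.** *If $P\le3$, the MCP kernel is positive definite, and so is the SCAD kernel when $a\ge3.6$. If $P\ge4$, neither is positive definite for any $a>1$* (proof in Appendix A.1).

The MCP statement is classical: for $P\geq1$, the function $(1-\|b\|)_+^\ell$ is positive definite on $\mathbb R^P$ if and only if $\ell\ge(P+1)/2$. Sufficiency is Askey's theorem [20]; see also [21]. The SCAD statement includes the customary value $a=3.7$.

### 2.4. Asymptotic Properties

We use the following assumptions.

**(A1).** The pairs $(z_{it},y_{it})$ are independent.

**(A2).** The loss $\rho$ is convex on $\mathbb R$, with $\rho(0)=0$ and $\rho(x)>0$ for $x\ne0$.

**(A3).** The penalty $P_\lambda$ is nondecreasing and concave on $[0,\infty)$, vanishes at zero, and equals a positive constant on $[r_\lambda,\infty)$. Its kernel is Lipschitz with constant $L/r_\lambda$. The same holds for $P_\gamma$.

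**(A4).** The kernels $k_\lambda$ and $k_\gamma$ are positive definite on $\mathbb R^P$.

**Remark 1.** Assumption (A2) covers the $L_1$, $L_2$, Huber and quantile losses. MCP and SCAD satisfy (A3) with $r_\lambda=a\lambda$ and $L=2$. No moments are assumed, so least squares with Cauchy errors is included. Under (A2) and (A3), the minimum of $Q$ is attained.

**Theorem 1.** *Under (A1)–(A4), there is a constant $C$, depending only on $P$ and $L$, such that with probability at least $1-e^{-N}$, simultaneously for all $\beta$,*
$$\Delta_{\rm ind}(\beta)\le\frac{Q(\beta)-\min Q}{NTA}+C\Big\{\frac{\log(2+B/A)}{\sqrt N}+\frac{1+B/A}{\sqrt T}\Big\}.\tag{2}$$
*On the same event, if at most $\varepsilon NT$ observations are changed arbitrarily before $Q$ is formed, then (2) holds with $6\varepsilon(1+B/A)$ added to the right side* (proof in Appendix A.2).

Exchanging $(N,A)$ with $(T,B)$ gives the bound for $\Delta_{\rm time}$. A union bound covers tuning parameters selected from a finite grid by any criterion. Combining Theorem 1, Proposition 1 and (1), we obtain the following corollary.

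**Corollary 1.** *Assume (A1), (A2) and $P\le3$. Let both penalties be MCP, or both be SCAD with $a\ge3.6$, with a common value of $a$. Let $N,T\to\infty$ with $\log T=o(\sqrt N)$ and $\log N=o(\sqrt T)$. If*
$$\frac{T^{1/4}}{N^{1/2}}\ll\frac\lambda\gamma\ll\frac{T^{1/2}}{N^{1/4}},\tag{3}$$
*then $\Delta_{\rm ind}(\hat\beta)$ and $\Delta_{\rm time}(\hat\beta)$ tend to zero in probability, uniformly over the distribution of the data, the loss and the overall level of the penalties.*

For $\lambda=\gamma$, condition (3) says that $T=o(N^2)$ and $N=o(T^2)$. The next theorem does without (A4).

**Theorem 2.** *Assume (A1) and (A3). Let $\rho$ be the $L_1$, $L_2$ or Huber loss, and let $\|z_{it}\|\le M$ for all $i,t$. For each nonrandom $h>0$, with probability at least $1-e^{-N}$, inequality (2) holds for all $\beta$ after adding*
$$\frac1A\Big\{\rho(M\sqrt P\,h)+\frac{\sqrt P\,(2Ar_\lambda+Br_\gamma)}h\Big\}\tag{4}$$
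*to its right side* (proof in Appendix A.3).

**Remark 2.** Take MCP or SCAD with a common $a$, with $P$ and $M$ fixed, $N\asymp T$ and $\lambda\asymp\gamma$. For the $L_2$ and Huber losses, $h=a\lambda(N/a)^{1/3}$ makes (4) of order at most $(a/N)^{1/3}$. For the $L_1$ loss, $h=a\lambda(N\lambda)^{1/2}$ makes it of order $(N\lambda)^{-1/2}$. Spurious structure therefore vanishes in every fixed dimension if $a=o(N)$ in the first case, or if $N\lambda\to\infty$ in the second.

## 3. Examples

This section analyzes two homogeneous panels. In both, the observations are independent and identically distributed and $\beta^0_{it}=0$, so every fitted group is spurious.

### 3.1. Unbalanced Penalties

**Example 1.** Let $P=1$ and $\rho(x)=|x|$. The errors take the values $-1,0,1$ with probabilities $0.45,0.1,0.45$. The penalties satisfy (A3) with $r_\lambda,r_\gamma\le1$ and $B=3/2$. We also allow the individual penalty to be omitted, in which case $A=0$.

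**Theorem 3.** *In Example 1, let $N,T\to\infty$ with $A\le K/\sqrt T$ for a constant $K$. There is $c=c(K)>0$ such that the following holds with probability tending to one. There are disjoint sets $S_+$ and $S_-$, each of at least $cN$ individuals, on which every global minimizer satisfies*
$$\hat\beta_{it}=y_{it}\ \text{ if }y_{it}\ne0,\qquad \hat\beta_{it}=\pm1\ \text{ if }y_{it}=0\text{ and }i\in S_\pm.$$
*If $A>0$, then also $\Delta_{\rm ind}(\hat\beta)\ge c$* (proof in Appendix A.4).

**Remark 3.** Take MCP with fixed $a$ and $\gamma^2=6/(aT)$. Theorem 3 then applies whenever $\lambda/\gamma=O(T^{1/4}N^{-1/2})$. Hence the lower end of (3) is sharp, and transposing the panel shows that the upper end is sharp. The case $A=0$ corresponds to the "temporal penalty only" row of the ablation experiment in [7].

### 3.2. Kernels That Are Not Positive Definite

**Example 2.** Let $k$ be the kernel of a penalty satisfying (A3), and suppose that $k$ is not positive definite on $\mathbb R^P$. Appendix A.5 constructs from $k$ a finite set $\mathcal V\subset\mathbb R^P$, disjoint from $-\mathcal V$, and a finitely supported distribution of $(z,\epsilon)$ under which $\epsilon$ is symmetric about zero given $z$. Each observation is fitted exactly by one point of $\mathcal V$ and by one point of $-\mathcal V$.

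**Theorem 4.** *In Example 2, assume (A2). There is $c>0$ such that for every sufficiently small $\delta>0$ there are $\theta,r,B_0>0$ with the following property. Let $N,T\to\infty$ with $\log N=o(T)$, and let the penalties satisfy (A3) and*
$$\sup_b|k_\lambda(b)-k(b)|\to0,\qquad r_\gamma\le r,\qquad B\le B_0,\qquad A=\theta B.$$
*Then, with probability tending to one, every global minimizer divides the individuals into sets $S_+$ and $S_-$, each of size at least $N/3$, such that for every $i\in S_\pm$ the coefficient $\hat\beta_{it}$ lies within $\delta$ of $\pm\mathcal V$ in at least $(1-\delta)T$ periods. Moreover, $\Delta_{\rm ind}(\hat\beta)\ge c$* (proof in Appendix A.5).

Here $A/B$ is constant, so the right side of (2) tends to zero at $\hat\beta$. Thus Theorem 1 fails for every individual penalty kernel that is not positive definite.

**Remark 4.** For $P\ge4$, Theorem 4 applies to MCP and SCAD with a common $a$, using $k(b)=(1-\|b\|)_+^2$. Choose $r'\le r$ so that $1/(\theta r'^2)$ is an integer, and take
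$$T=\frac N{\theta r'^2},\qquad \lambda=\frac1a,\qquad\gamma=\frac{r'}a,\qquad a=KN,$$
with $K$ a sufficiently large constant.

For the $L_1$ loss, $a$ can instead be fixed. Let $k$ be the kernel for that $a$ with $a\lambda=1$. Now take $\lambda=c'/N$ with $c'$ small, take $\gamma=r'\lambda$ and $T$ as above, and multiply the errors by $a\lambda$. Dividing $y$, $\beta$ and $Q$ by $a\lambda$ returns us to the setting of Theorem 4. For $P\ge4$, both conditions in Remark 2 are therefore sharp in order.

## 4. Discussion

The two penalties in doubly fused estimation protect against each other's errors. A temporal penalty can lead statistically identical individuals to different optima, and a sufficiently strong individual penalty with a positive definite kernel makes them agree. Without positive definiteness, the individual penalty may reward disagreement. The two bounds from Theorem 1 are both of order $N^{-1/2}+T^{-1/2}$ when $N\lambda^2\asymp T\gamma^2$, which gives a natural center for a tuning grid.

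The dependence on dimension has a simple remedy. The penalty
$$P_\lambda(s)=\lambda\int_0^s\Big(1-\frac x{a\lambda}\Big)_+^{\ell-1}dx,\qquad \ell\ge\max\{2,(P+1)/2\},$$
has the same initial slope and flat tail as MCP. Its kernel is $(1-\|b\|/(a\lambda))_+^\ell$, so Theorem 1 applies to it at every penalty level. For four or five coefficients, $\ell=3$ suffices.

Some limitations remain. The bounds exclude large false patterns, but they do not assert that true blocks are found or that single cells are classified correctly. The output of a local algorithm is covered only through its optimality gap in (2). We have not determined the optimal rate inside the window (3), nor treated serial dependence. Finally, the errors in Example 2 are heteroskedastic. They can be made independent of the covariates if the intercept is omitted, but we do not know whether this is possible with an intercept.

## Appendix A

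For a finitely supported signed measure $\mu$, write
$$k\mu(b)=\int k(b-b')\,d\mu(b'),\qquad k[\mu]=\int k\mu\,d\mu.$$
Let $\mu_i(\beta)=T^{-1}\sum_t\delta_{\beta_{it}}$ and $\nu_t(\beta)=N^{-1}\sum_i\delta_{\beta_{it}}$, and define
$$e_i(\beta)=\frac1T\sum_t\rho(y_{it}-z_{it}^\top\beta_{it})-Bk_\gamma[\mu_i(\beta)],\qquad q(\beta)=\frac1N\sum_ie_i(\beta)-\frac AT\sum_tk_\lambda[\nu_t(\beta)].$$
Then $q=Q/(NT)-A-B$. Changing one cell changes $k_\lambda[\nu_t]$ by at most $2/N$. Hence, if $\beta$ differs from a global minimizer $\hat\beta$ only in a fraction $h$ of row $i$, then
$$e_i(\hat\beta)\le e_i(\beta)+2Ah.\tag{5}$$

To see that a minimizer exists, take a minimizing sequence along which each pairwise distance is bounded or tends to infinity. Group the cells whose mutual distances are bounded. The fitted values are bounded because $\rho$ is coercive. Each group can therefore be translated into a bounded set, in a direction orthogonal to all of its vectors $z_{it}$. This preserves the losses and the within-group penalties. It cannot increase the other penalties, which were eventually maximal. Compactness now applies.

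### Appendix A.1. Proof of Proposition 1

Positive definiteness passes to subspaces, so it suffices to consider $P=3$ and $P=4$. By Bochner's theorem, we must determine the sign of the Fourier transform. Let $f_c(b)=(c-\|b\|)_+^2$. Up to scaling, the MCP kernel is $f_1$ and the SCAD kernel is $f_a-f_1$.

In $\mathbb R^3$, at a frequency of norm $\xi$,
$$\hat f_c(\xi)=\frac{4\pi}\xi\int_0^cs(c-s)^2\sin(\xi s)\,ds=\frac{8\pi G(c\xi)}{\xi^5},\qquad G(x)=2x+x\cos x-3\sin x.$$
We have $G(0)=0$, and
$$G'(x)=4\sin(x/2)\{\sin(x/2)-(x/2)\cos(x/2)\}\ge0\quad\text{on }[0,2\pi].$$
Also $|G(x)/x-2|\le(1+9/x^2)^{1/2}$. This gives $G(x)\ge0.89x$ for $x\ge2\pi$, so $G\ge0$ and the MCP kernel is positive definite.

The same bound gives $G(x)\le3.2x$ for $x\ge3\pi/2$. On $[0,\pi]$ and $[\pi,3\pi/2]$, the signs of the sine and cosine give $G(x)\le3x$. Now let $a\ge3.6$. If $ax\le2\pi$, then $G(ax)\ge G(x)$ by monotonicity. Otherwise $G(ax)\ge0.89ax\ge3.2x\ge G(x)$. Thus the SCAD kernel is positive definite.

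In $\mathbb R^4$, we integrate by parts three times, using the Bessel identity $(x^nJ_n(x))'=x^nJ_{n-1}(x)$. This yields
$$\hat f_1(\xi)=\frac{4\pi^2}\xi\int_0^1(1-s)^2s^2J_1(\xi s)\,ds=\frac{8\pi^2}{\xi^4}\Big\{J_4(\xi)+\frac3\xi\int_0^\xi J_4(s)\,ds\Big\}.$$
Since $J_4(x)=(2/(\pi x))^{1/2}\cos(x-\pi/4)+O(x^{-3/2})$, the last integral is bounded. By scaling, for a constant $C>0$,
$$\xi^{9/2}\hat f_c(\xi)=Cc^{3/2}\cos(c\xi-\pi/4)+o(1).$$
Hence $\hat f_1$ takes negative values. So does $\hat f_a-\hat f_1$, at large $\xi$ with $\cos(a\xi-\pi/4)=-1$. This completes the proof.

### Appendix A.2. Proof of Theorem 1

Put $H=A+B$. For finitely supported probability measures $\mu$ and $\nu$, define
$$F_{it}(\mu,\nu)=\inf_b\{\rho(y_{it}-z_{it}^\top b)-2Bk_\gamma\mu(b)-2Ak_\lambda\nu(b)\}.$$
Since $z_{it}\ne0$, the loss can be made zero, and so $-2H\le F_{it}\le0$. For families $\boldsymbol\mu=(\mu_i)$ and $\boldsymbol\nu=(\nu_t)$ of such measures, let
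$$R_i(\mu_i,\boldsymbol\nu)=\frac1T\sum_tF_{it}(\mu_i,\nu_t)+Bk_\gamma[\mu_i],$$
$$Z=\sup_{\boldsymbol\mu,\boldsymbol\nu}\frac1N\sum_i\big|R_i(\mu_i,\boldsymbol\nu)-\mathbb ER_i(\mu_i,\boldsymbol\nu)\big|.$$
By continuity, the supremum can be restricted to rational atoms and weights, so $Z$ is measurable. We prove the theorem in two steps.

(i) For every $\beta$, $\ A\Delta_{\rm ind}(\beta)\le q(\beta)-\min q+3Z$.

(ii) $\mathbb EZ\le C\{H/\sqrt T+A\log(2+B/A)/\sqrt N\}$.

Changing one observation changes $Z$ by at most $2H/(NT)$. The bounded differences inequality [22] therefore gives $Z\le\mathbb EZ+H\sqrt{2/T}$ with probability at least $1-e^{-N}$, and (2) follows from (i) and (ii).

Under contamination, we keep the expectations $\mathbb ER_i$ of the clean data. Then $Z$ increases by at most $2H\varepsilon$, and the proof of (i) is unchanged. This gives the second assertion.

**Proof of (i).** Let $u=\mathbf 1+w$ with $w\in\mathcal W$. Then $0\le u_i\le2$, and $u$ has the same sum as $\mathbf 1$ over each equivalence class. Put $\nu_t^u(\beta)=N^{-1}\sum_iu_i\delta_{\beta_{it}}$ and
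$$q_u(\beta)=\frac1N\sum_iu_ie_i(\beta)-\frac AT\sum_tk_\lambda[\nu^u_t(\beta)],$$
$$\Psi_u(\boldsymbol\mu,\boldsymbol\nu)=\frac1N\sum_iu_iR_i(\mu_i,\boldsymbol\nu)+\frac AT\sum_tk_\lambda[\nu_t].$$
Expanding the quadratic forms and minimizing cell by cell shows that
$$\Psi_u(\boldsymbol\mu,\boldsymbol\nu)=\inf_\beta\Big\{q_u(\beta)+\frac BN\sum_iu_ik_\gamma[\mu_i(\beta)-\mu_i]+\frac AT\sum_tk_\lambda[\nu_t^u(\beta)-\nu_t]\Big\}.$$
By (A4), the added terms are nonnegative. They vanish when $\mu_i=\mu_i(\beta)$ and $\nu_t=\nu_t^u(\beta)$. Hence $\inf\Psi_u=\inf q_u$.

For fixed $\boldsymbol\nu$, the number $\inf_\mu\mathbb ER_i(\mu,\boldsymbol\nu)$ depends only on the equivalence class of $i$. Therefore $\inf\mathbb E\Psi_u$ does not depend on $u$, and
$$\inf q_u\ge\inf\mathbb E\Psi_u-2Z=\inf\mathbb E\Psi_{\mathbf 1}-2Z\ge\min q-3Z.\tag{6}$$
On the other hand, $q_u(\beta)$ is quadratic in $u$, and
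$$\frac{q_{\mathbf 1+w}(\beta)+q_{\mathbf 1-w}(\beta)}2=q(\beta)-\frac A{N^2T}\sum_t\sum_{i,j}w_iw_jk_\lambda(\beta_{it}-\beta_{jt}).$$
Each inner sum is nonnegative by (A4). Applying (6) to both terms on the left and maximizing over $w$ proves (i).

**Proof of (ii).** Fix the data, and let $\mathcal F\subset\mathbb R^{NT}$ be the set of arrays $(F_{it}(\mu_i,\nu_t))_{i,t}$. We bound its covering numbers in root mean square distance. Fix $0<\eta\le H$.

First, we reduce the number of atoms. Balls in $\mathbb R^P$ have finite VC dimension, so the approximation theorem of Matoušek et al. [23] gives constants $\alpha\in(1,2)$ and $C$, depending only on $P$, with the following property. For $0<\delta\le1$, every finitely supported probability measure agrees to within $\delta$, on all balls, with the uniform measure on a list of at most $C\delta^{-\alpha}$ points. Our kernels are mixtures of indicators of balls, so this replacement changes $k\mu$ by at most $\delta$ everywhere.

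Apply it to each $\mu_i$ with $\delta=\eta/H$, leaving at most $m_1\le C(H/\eta)^\alpha$ atoms. If $\eta<A$, apply it to each $\nu_t$ with $\delta=\eta/A$, leaving at most $m_2\le C(A/\eta)^\alpha$ atoms. If $\eta\ge A$, delete the term containing $\nu_t$ and set $m_2=0$. Each entry of the array changes by at most $4\eta$.

Second, we discretize the kernels. Let $J=\lceil H/\eta\rceil$. For each kernel, with $r=r_\lambda$ or $r=r_\gamma$, divide $[-r,r)^P$ into half-open cubes of side $r/J$. On each cube, replace the kernel by its infimum, rounded down to a multiple of $1/J$. Each entry changes by at most $2H(L\sqrt P+1)/J\le C\eta$.

Call the resulting set of arrays $\mathcal F'$, and put $d=P(Nm_1+Tm_2)$. An element of $\mathcal F'$ is specified by the numbers of atoms, for which there are at most $2^d$ choices, and by their positions, which form a point of $\mathbb R^d$.

Third, we bound the pseudo-dimension of $\mathcal F'$ by counting sign patterns, as in [24]. Fix the numbers of atoms, a cell $(i,t)$ and a threshold $\tau$. The function $2Bk_\gamma\mu_i+2Ak_\lambda\nu_t$ has been replaced by a nonnegative step function with the following properties.

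- It is constant on the boxes formed by at most $n_0=(2J+1)(m_1+m_2)$ breakpoints in each coordinate, and it vanishes on the unbounded boxes.
- Its values belong to a fixed set of at most $n_1=(Jm_1+1)(Jm_2+1)$ numbers.
- The breakpoints are affine in the positions of the atoms. Their order, including ties, determines the boxes and the value on each.

The entry $(i,t)$ is always below $\tau$ if $\tau>0$. Otherwise, it is below $\tau$ exactly when some bounded box, with value $v$, has an image under $b\mapsto z_{it}^\top b$ that meets the open interval $\{x:\rho(y_{it}-x)<\tau+v\}$. This is decided by comparing the images of the corners with the endpoints of the interval. The outcome is thus determined by the signs of at most $s=Pn_0^2+2n_1n_0^P$ affine functions on $\mathbb R^d$.

For $ns\ge d$, a family of $ns$ affine functions on $\mathbb R^d$ has at most $\sum_{j\le d}2^j\binom{ns}j\le(2ens/d)^d$ sign patterns. If $n\ge d$ cells with thresholds are shattered, then $2^n\le(4ens/d)^d$. The pseudo-dimension is therefore at most $Cd\log(eH/\eta)$.

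A class with values in an interval of length $2H$ and pseudo-dimension at most $n\geq1$ has an $\eta$-cover of size at most $(CH/\eta)^{Cn}$ in every empirical $L_2$ norm [25]. Now allow each row of an array in $\mathcal F$ to be multiplied by a sign, which accounts for the absolute values in $Z$. The covering number $\mathcal N$ of the enlarged set satisfies
$$\log\mathcal N(C\eta)\le C\big\{N(H/\eta)^\alpha+T(A/\eta)^\alpha1_{\{\eta<A\}}\big\}\log^2(eH/\eta).$$
Since $\alpha<2$, symmetrization and Dudley's entropy bound [22] give
$$\mathbb EZ\le\frac C{\sqrt{NT}}\int_0^H\sqrt{\log\mathcal N(C\eta)}\,d\eta\le C\Big\{\frac H{\sqrt T}+\frac{A\log(eH/A)}{\sqrt N}\Big\}.$$
This proves (ii) and completes the proof of Theorem 1.

### Appendix A.3. Proof of Theorem 2

Let $r_0=\min\{h,r_\lambda/L,r_\gamma/L\}$ and $k^0(b)=(1-\|b\|/r_0)_+^P$. This kernel is positive definite by Askey's theorem, and $k^0\le\min\{k_\lambda,k_\gamma\}$. Define $q^0$ and $\Delta^0_{\rm ind}$ by replacing both kernels with $k^0$ and keeping $A$ and $B$. Then $\min q^0\ge\min q$, and Theorem 1 applies to $q^0$. We work on the event that it provides.

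We round the coefficients to a randomly shifted grid, a device used for kernel approximation in [26]. For $U$ uniform on $[0,1)^P$, let
$$[b]=h\big(\lfloor b/h+U\rfloor-U+\tfrac12\mathbf 1\big).$$
The error $[b]-b$ is uniform on a centered cube of side $h$. Each of the three losses satisfies $\{\rho(x+s)+\rho(x-s)\}/2\le\rho(x)+\rho(s)$. Rounding therefore increases the expected loss of a cell by at most $\rho(M\sqrt Ph)$.

Since $r_0\le h$, we have $\mathbb E_Uk^0([b]-[b'])=\tau(b-b')$, where $\tau(x)=\prod_p(1-|x_p|/h)_+$. Put $\eta_\lambda=\sqrt Pr_\lambda/h$ and $\eta_\gamma=\sqrt Pr_\gamma/h$. Then $\tau\ge k_\lambda-\eta_\lambda$ and $\tau\ge k_\gamma-\eta_\gamma$.

Let $D$ be the average of $(\tau-k_\lambda)(\beta_{it}-\beta_{jt})$ over $i,j,t$. We obtain
$$\mathbb E_Uq^0([\beta])\le q(\beta)+\rho(M\sqrt Ph)+B\eta_\gamma-AD.$$
Since $|\tau-k_\lambda|\le\tau-k_\lambda+2\eta_\lambda$, we also have
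$$\Delta_{\rm ind}(\beta)\le\mathbb E_U\Delta^0_{\rm ind}([\beta])+D+2\eta_\lambda.$$
Apply (2) to $\Delta^0_{\rm ind}([\beta])$, average over $U$, and combine the two displays. The terms involving $D$ cancel, leaving (4). This completes the proof.

### Appendix A.4. Proof of Theorem 3

On fits with values in $\{-1,0,1\}$, both kernels are indicators of equality. Consider a row whose responses have frequencies $\hat p_{-1},\hat p_0,\hat p_1$. For a map $\pi$ from $\{-1,0,1\}$ to itself, the fit $\beta_{it}=\pi(y_{it})$ has $e_i$ equal to
$$e(\pi)=\sum_y\hat p_y|y-\pi(y)|-\frac32\sum_{y,y'}\hat p_y\hat p_{y'}1_{\{\pi(y)=\pi(y')\}}.$$
Let $\pi^\pm$ fix $-1$ and $1$ and send $0$ to $\pm1$. At the true frequencies, $e(\pi^\pm)=-0.6575$, and the identity has value $-0.6225$. A map with $\pi(1)=\pi(-1)$ has value at least $0.9-1.5$. Every remaining map has value at least $0.45-0.7575$. Thus $\pi^+$ and $\pi^-$ beat all other maps by a fixed margin. At the empirical frequencies,
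$$e(\pi^-)-e(\pi^+)=3\hat p_0(\hat p_1-\hat p_{-1}).$$

Let $S_\pm$ consist of the rows in which $\hat p_0\ge0.05$ and $\pi^\pm$ beats every other map by more than $2A$. Since $A\le K/\sqrt T$, the central limit theorem shows that a row belongs to each set with probability bounded away from zero. The rows are independent, so $|S_\pm|\ge c_1N$ with probability tending to one, for some $c_1=c_1(K)>0$.

Suppose first that $\hat\beta$ is a global minimizer with values in $\{-1,0,1\}$, and let $i\in S_+$. All three responses occur in this row, because $\pi^+$ is strictly best. Let $h$ be the fraction of periods with $\hat\beta_{it}\ne\pi^+(y_{it})$. Independently for each $y$, draw $\pi(y)$ from the empirical distribution of $\{\hat\beta_{it}:y_{it}=y\}$.

In expectation, this preserves the loss and the contribution of pairs with different responses. It fuses all pairs with equal responses. Hence $\mathbb E_\pi e(\pi)\le e_i(\hat\beta)$. Also $\mathbb P_\pi(\pi\ne\pi^+)\ge h$. If $h>0$, it follows that $e_i(\hat\beta)-e(\pi^+)>2Ah$, contrary to (5). So the row follows $\pi^+$. The same argument applies to $S_-$.

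Now let $\hat\beta$ be any global minimizer. Its entries lie in $[-1,1]$, since clipping would otherwise decrease $Q$. For a single $U$ uniform on $[0,1)$, put $\beta^U_{it}=\lfloor\hat\beta_{it}+U\rfloor$. In expectation, this preserves every entry, every absolute residual and every absolute pairwise difference. Concavity of the penalties gives $\mathbb E_UQ(\beta^U)\le Q(\hat\beta)$. Almost every $\beta^U$ is therefore a global minimizer and follows $\pi^\pm$ on $S_\pm$. So does $\hat\beta=\mathbb E_U\beta^U$.

Finally, let $w=\pm1$ on $\lceil c_1N\rceil$ members of $S_\pm$, and $w=0$ elsewhere. The term of $\Delta_{\rm ind}$ for period $t$ is at least $(N^{-1}\sum_iw_i1_{\{\hat\beta_{it}=1\}})^2$. The frequency of the fitted value $1$ exceeds $(1+\hat p_0)/2$ in each row of $S_+$, and it is below $(1-\hat p_0)/2$ in each row of $S_-$. Jensen's inequality gives $\Delta_{\rm ind}(\hat\beta)\ge(0.05c_1)^2$. This completes the proof.

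### Appendix A.5. Proof of Theorem 4

By Pólya's criterion, every kernel satisfying (A3) is positive definite on the line. Hence $P\ge2$.

**Step 1: the set $\mathcal V$.** Choose $\omega_0\ne0$ with $\hat k(\omega_0)<0$. Let $f(b)=(1+\sin\omega_0^\top b)\varphi_s(b)$, where $\varphi_s$ is the $N(0,s^2I)$ density. For independent $v_1,v_2,\dots$ with density $f$,
$$\mathbb Ek(v_1-v_2)-\mathbb Ek(v_1+v_2)=\frac2{(2\pi)^P}\int\hat k(\omega)\{\operatorname{Im}\hat f(\omega)\}^2d\omega.$$
As $s\to\infty$, the normalized weight $(\operatorname{Im}\hat f)^2$ concentrates at $\pm\omega_0$. Fix $s$ so that the integral is negative. By the law of large numbers, we can fix $m>32P^2$ such that, with positive probability,
$$\frac1{m^2}\sum_{j,l\le m}k(v_j-v_l)=\kappa-g,\qquad\frac1{m^2}\sum_{j,l\le m}k(v_j+v_l)=\kappa+g\tag{7}$$
for some $\kappa$ and some $g>0$. Put $\mathcal V=\{v_1,\dots,v_m\}$.

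**Step 2: the observations.** For $j<l$, let $\Pi_{jl}$ be the affine hull of $v_j$, $-v_l$ and $P-2$ further independent Gaussian points. Put $\Pi_{lj}=-\Pi_{jl}$. Almost surely, the $2m$ points $\pm v_j$ are distinct and the following properties hold.

(a) $\Pi_{jl}=\{b:n_{jl}^\top b=1\}$, and the first coordinate $n_{jl,1}$ is nonzero.

(b) The only points of $\mathcal V\cup(-\mathcal V)$ on $\Pi_{jl}$ are $v_j$ and $-v_l$.

(c) Every point outside $\mathcal V\cup(-\mathcal V)$ lies on at most $4P^2$ of the hyperplanes.

Property (a) holds because the spanning points have a joint density. For (b), a hyperplane that misses the origin cannot contain two opposite points, and the points $v_h$ with $h\notin\{j,l\}$ are independent of $\Pi_{jl}$.

For (c), hyperplanes with disjoint index pairs are independent, and each misses any given point almost surely. Each therefore lowers the dimension of the intersection of the preceding ones, and no $P+1$ of them meet. The same argument, conditional on $v_j$, shows that any $P$ hyperplanes with first index $j$ meet only at $v_j$. Likewise, any $P$ with second index $l$ meet only at $-v_l$.

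Now consider the index pairs of the hyperplanes through a point as in (c). Each index occurs at most $2P$ times. A maximal disjoint family has at most $P$ pairs, and its indices meet every pair. This gives (c).

Fix a realization satisfying (7) and (a)–(c). Each cell receives an independent uniform label $(j,l)$ with $j\ne l$, and
$$z=n_{jl}/n_{jl,1},\qquad y=\epsilon=1/n_{jl,1}.$$
Its loss vanishes exactly on $\Pi_{jl}$. Exchanging $j$ and $l$ preserves $z$ and reverses $\epsilon$, so $\epsilon$ is symmetric given $z$. Without an intercept, we could instead take $z=n_{jl}$ with $j<l$ and an independent random sign as the error.

Since $\log N=o(T)$, Hoeffding's inequality gives the following with probability tending to one. The frequencies of labels in each row, and of pairs of labels in each two distinct rows, are uniformly within $o(1)$ of their probabilities. We work on this event.

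**Step 3: each row chooses a sign.** Take $\delta$ so small that the closed balls of radius $2\delta$ about the points $\pm v_j$ are disjoint and $2\delta(1+\operatorname{Lip}k)\le g/20$.

There are finitely many hyperplanes. We can therefore choose $r\le\delta$ such that a point within $2r$ of every member of a subfamily is within $\delta$ of a common point of that subfamily. By (A2), we can then choose $B_0$ such that a coefficient farther than $r$ from the hyperplane of its cell incurs loss at least $2B_0$.

Consider a row with arbitrary coefficients $b_t$. A period with label $(j,l)$ has type $j+$ if $\|b_t-v_j\|\le\delta$, has type $l-$ if $\|b_t+v_l\|\le\delta$, and is *stray* otherwise. Denote the corresponding fractions by $x_j^+$, $x_l^-$ and $x_0$. Separately, call a period *costly* if $b_t$ is farther than $r$ from its hyperplane, and let $f_0$ be the fraction of costly periods.

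The quantity $k_\gamma[\mu_i]$ is at most the fraction of ordered pairs of periods whose coefficients are within $r$. We count these pairs in three parts.

- Pairs involving a costly period contribute at most $2f_0$.
- Pairs with no stray period have a common type, and contribute at most $\sum_j\{(x_j^+)^2+(x_j^-)^2\}$.
- Let $t$ be stray and not costly. At most $4P^2$ hyperplanes pass within $2r$ of $b_t$. Otherwise they would have a common point within $\delta$ of $b_t$, which by (c) and (b) would be $v_j$ or $-v_l$, and $t$ would not be stray. The partners of $t$ that are not costly thus form a fraction at most $8P^2/(m(m-1))\le1/(4m)$. The remaining pairs therefore contribute at most $x_0/(2m)$.

The average loss is at least $2Bf_0$. Hence
$$e_i\ge-B\Phi,\qquad\Phi=\sum_j\{(x_j^+)^2+(x_j^-)^2\}+\frac{x_0}{2m}.\tag{8}$$

Consider the compact set of all ways to divide mass $1/(m(m-1))$, for each label $(j,l)$, among $j+$, $l-$ and stray. On this set, $x_j^\pm\le1/m$, so $\Phi\le1/m$. Equality requires $x_0=0$ and exactly $m$ of the $x_j^\pm$ to equal $1/m$. But $x_j^+=x_l^-=1/m$ is impossible for $j\ne l$. Since $m\ge3$, all the mass must then have the same sign.

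By compactness, there is $\theta>0$ such that $\Phi\ge1/m-3\theta$ forces one sign to have mass at least $1-\delta/2$. Every actual row is within $o(1)$ of this compact set. In particular, (8) gives
$$e_i\ge-B/m-o(B)\quad\text{for every row and every fit.}\tag{9}$$

The *pure* row of sign $+$ assigns $v_j$ to each label $(j,l)$, and the pure row of sign $-$ assigns $-v_l$. Both have zero loss and at most $m$ distinct values, so they have $e_i\le-B/m$. By (5) and (8), every row of a global minimizer has $\Phi\ge1/m-2\theta$. Thus row $i$ has a sign $\sigma_i$, and it lies within $\delta$ of the pure row of that sign in at least $(1-\delta)T$ periods.

**Step 4: both signs occur.** Let $M_{ii'}=T^{-1}\sum_tk_\lambda(\beta_{it}-\beta_{i't})$. By (7), two distinct pure rows with signs $\sigma_i$ and $\sigma_{i'}$ have $M_{ii'}=\kappa-g\sigma_i\sigma_{i'}+o(1)$. At a global minimizer, Step 3 and the choice of $\delta$ therefore give
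$$|M_{ii'}-\kappa+g\sigma_i\sigma_{i'}|\le g/20+o(1)\qquad(i\ne i').\tag{10}$$
Let $\bar\sigma$ be the average sign. From (9) and (10),
$$q(\hat\beta)\ge-B/m-A(\kappa-g\bar\sigma^2+g/20)-o(B).$$
Pure rows, split as evenly as possible between the two signs, achieve $q\le-B/m-A\kappa+o(B)$. Since $A=\theta B$, we obtain $\bar\sigma^2\le1/20+o(1)$. Hence $|\bar\sigma|\le1/3$ eventually, and each sign is taken by at least $N/3$ individuals.

Finally, take $w_i=(\sigma_i-\bar\sigma)/2$, which defines an element of $\mathcal W$. By (10),
$$\Delta_{\rm ind}(\hat\beta)\ge\Big|\frac1{N^2}\sum_{i,i'}w_iw_{i'}M_{ii'}\Big|\ge g\Big(\frac{1-\bar\sigma^2}2\Big)^2-\frac g{20}-o(1)\ge\frac g8.$$
This completes the proof of Theorem 4.
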